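\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Three-User Gaussian Cognitive Interference Channel: Capacity Results with Active Sum-Rate Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the real Gaussian Cognitive Interference Channel (C-IFC) with two primary users and one cognitive user. Mirmohseni, Akhbari and Aref found its capacity region under conditions that make the bounds on $R_1+R_2+R_3$ redundant, and left the converse for these bounds open. We prove a sum-rate outer bound and derive explicit conditions under which a region with both sum-rate bounds is the capacity region. These conditions are strictly weaker than their Gaussian conditions. They allow weak, strong or mixed interference from the cognitive transmitter. They also hold on open sets of channels, with small cognitive-to-primary gains, where the sum-rate bounds are active. At larger gains we obtain results for cognitive rates near the maximum, and an example shows that some such restriction is needed. Finally, we consider strictly strong interference at low cognitive power, with the sum-rate bound of receiver~1 active. Under two side conditions, and apart from the case of equality, decoding all messages is then optimal if and only if $|h_{21}h_{33}|>|h_{23}h_{31}|$, where $h_{uv}$ is the gain from transmitter $u$ to receiver $v$.
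\end{abstract}

\section{Introduction}

A cognitive transmitter that knows the messages of the licensed users can divide its power between relaying those messages and sending its own. The Cognitive Interference Channel (C-IFC) of \cite{DMT} models this tradeoff. With one primary user, the Gaussian capacity region is known, among other cases, for weak interference \cite{WVA,JV} and in a regime where both receivers decode both messages \cite{MYK}.

With two primary users, each primary receiver hears a sum of two interfering signals. Mirmohseni, Akhbari and Aref \cite{MAA} gave conditions, called \textit{Set1}, under which the discrete memoryless channel has the capacity region of a compound Multiple Access Channel (MAC). That region has one bound on $R_1+R_2+R_3$ for each primary receiver. They could not prove these two bounds for the Gaussian channel \cite[Remark~1]{MAA}. Their Gaussian theorem therefore assumes stronger conditions, $Set_G$, which make both bounds redundant.

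The survey \cite{MTD} lists \cite{MAA} and \cite{KC} as the capacity-region results for this model, both based on a compound MAC; we rely on the survey for the content of \cite{KC}. Farsani \cite{Far} gave strong interference conditions for general networks. His Gaussian criterion \cite[Lemma~2]{Far} extends the degradation argument of Sato \cite{Sato} and requires proportional gain vectors. For $R_3=0$, a Gaussian sum-rate bound is stated in \cite{RTDG}; see Remark~\ref{rem:zf}.

In this paper we prove the sum-rate converse without proportional gains, and we identify channels for which it is false.
\begin{itemize}
\item Theorem~\ref{thm:cap} gives the capacity region under a new set of conditions, \textit{Set3}. It contains the Gaussian theorem of \cite{MAA} and does not require strong interference from the cognitive transmitter. If that interference is weak at both primary receivers, the gains from the primary transmitters to the cognitive receiver are arbitrary.
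\item The sum-rate bounds may be active under \textit{Set3}. For the classes of channels in Corollaries~\ref{cor:weak} and~\ref{cor:iff} and Theorem~\ref{thm:sharp}(a), this gives the whole region at small cognitive-to-primary gains, or its part near the largest cognitive rate at general gains.
\item \textit{Set1}, checked on Gaussian inputs, does not imply that the compound MAC region is optimal. Corollary~\ref{cor:iff} gives the exact threshold at low cognitive power, under two side conditions.
\end{itemize}

The converse starts from the fact that a nearly optimal code resembles Gaussian noise. This idea is due to Costa \cite{Costa85} and was developed in \cite{PW,BPS}. The loss in \cite{PW} scales as the square root of the rate deficit, whereas we need a linear loss. We obtain it from an entropic form of Borell's reverse hypercontractivity \cite{Borell}, proved by Lehec's coupling method \cite{Lehec}. Reverse hypercontractivity was applied to other converses in \cite{LHV}. A second step uses the auxiliary variable of dirty paper coding \cite{Costa83} inside the converse. The negative result aligns interference, in the spirit of \cite{BPT}, by means of rare pulses.

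Section~\ref{sec:model} describes the model, and Section~\ref{sec:ach} gives two inner bounds. Section~\ref{sec:cap} contains the capacity theorem. Section~\ref{sec:sharp} gives the threshold and numerical examples, and Section~\ref{sec:con} concludes.

\section{Channel Model and Preliminaries}\label{sec:model}

Logarithms are natural, $\theta(x)=\frac12\log(1+x)$, and $D(\cdot\|\cdot)$ denotes relative entropy. Transmitter $u$ and receiver $u$ are written Tx$u$ and Rx$u$. The indices $j,k$ always satisfy $\{j,k\}=\{1,2\}$. With inputs scaled to unit power, the channel is
\begin{equation}\label{eq:model}
Y_j=a_jX_j+b_kX_k+c_jX_3+Z_j,\qquad Y_3=d_1X_1+d_2X_2+c_3X_3+Z_3,
\end{equation}
where the noises are i.i.d.\ $\Nc(0,1)$. In the notation of \cite{MAA},
\[
a_j=h_{jj}\sqrt{P_j},\quad b_j=h_{jk}\sqrt{P_j},\quad d_j=h_{j3}\sqrt{P_j},\quad c_u=h_{3u}\sqrt{P_3}.
\]
We assume that all $a_j$ and $c_u$ are nonzero. After sign changes of inputs and outputs they are positive.

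\begin{defi}
A code of length $n$ has independent uniform messages $M_u$ of rates $R_u$, codewords $X_1^n(M_1)$, $X_2^n(M_2)$ and $X_3^n(M_1,M_2,M_3)$ of squared norm at most $n$, and a decoder for $M_u$ at Rx$u$. The capacity region $\Cc$ is the closure of the set of rate triples attainable with vanishing average error probability.
\end{defi}

Since $R_3\le\theta(c_3^2)$, the region $\Cc$ is determined by its slices
\[
\Cc(t)=\{(R_1,R_2):(R_1,R_2,\theta(c_3^2t))\in\Cc\},\qquad 0\le t\le1.
\]
For $\rho=(\rho_1,\rho_2)$ write $s=1-\rho_1^2-\rho_2^2$, and let $\Dc(t)=\{\rho:s\ge t\}$. Put
\[
\bar c_u=\min\{c_u,c_3\},\qquad \bar c=\max\{\bar c_1,\bar c_2\},\qquad g_j=\sqrt{a_j^2+b_k^2}.
\]
Define the received powers
\begin{align*}
S_j&=a_j^2+2a_jc_j\rho_j+c_j^2(1-\rho_k^2),& T_j&=g_j^2+c_j^2+2c_j(a_j\rho_j+b_k\rho_k),\\
S_j'&=d_j^2+2d_jc_3\rho_j+c_3^2(1-\rho_k^2),& T_3&=d_1^2+d_2^2+c_3^2+2c_3(d_1\rho_1+d_2\rho_2),
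\end{align*}
and the following functions of $(\rho,t)$:
\[
F_j=\theta(S_j)-\theta(\bar c_j^2t),\qquad F_j'=\theta(S_j')-\theta(c_3^2t),\qquad G_u=\theta(T_u)-\theta(\bar c_u^2t).
\]

\begin{defi}
$\Rc$ is the region whose slice at $R_3=\theta(c_3^2t)$, $0\le t\le 1$, is
\begin{equation}\label{eq:R}
\Rc(t)=\bigcup_{\rho\in\Dc(t)}\big\{(R_1,R_2):\ 0\le R_1\le F_1,\ 0\le R_2\le F_2,\ R_1+R_2\le\min\{G_1,G_2\}\big\}.
\end{equation}
\end{defi}

If $c_3\le\min\{c_1,c_2\}$, then $\Rc$ is the union over $\rho$ of the regions
\[
R_3\le\theta(c_3^2s),\qquad R_j+R_3\le\theta(S_j),\qquad R_1+R_2+R_3\le\theta(T_j)\qquad(j=1,2).
\]
This is the region of \cite[Theorem~3]{MAA} evaluated on Gaussian inputs.

\begin{remark}\label{rem:set1}
\textit{Set1} requires, for $j=1,2$ and all $p(x_1)p(x_2)p(x_3|x_1,x_2)$,
\begin{align}
I(X_3;Y_3|X_1,X_2)&\le I(X_3;Y_j|X_1,X_2),\label{eq:old1}\\
I(X_j,X_3;Y_j|X_k)&\le\min\{I(X_j;Y_k|X_k),\,I(X_j,X_3;Y_3|X_k)\},\label{eq:old2}\\
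\min_{i=1,2}I(X_1,X_2,X_3;Y_i)&\le I(X_1,X_2,X_3;Y_3).\label{eq:old3}
\end{align}
Taking $X_1,X_2$ constant in \eqref{eq:old2} and then in \eqref{eq:old1} shows that no output depends on $X_3$. Read literally, \textit{Set1} therefore forces $R_3=0$. The capacity result of \cite{MAA} that permits $R_3>0$ is the Gaussian one, \cite[Theorem~5]{MAA}. Its conditions $Set_G$ concern only full-power Gaussian inputs. They consist of \eqref{eq:old1}, of \eqref{eq:old2} with $I(X_j;Y_k)$ in place of $I(X_j;Y_k|X_k)$, and of $I(X_j;Y_k)\le I(X_j;Y_3)$ for at least one $j$.
\end{remark}

\section{Achievable Rate Regions}\label{sec:ach}

In the first scheme, each primary receiver decodes both primary signals. Rx$j$ also decodes the cognitive signal if $c_j>c_3$, and treats it as noise otherwise. The interference at Rx3 is removed by dirty paper coding or by decoding. Both theorems of this section are proved in Appendix~\ref{app:ach}.

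\begin{theorem}\label{thm:ach1}
Fix $t\in[0,1]$. Suppose that $\max\{c_1,c_2\}\le c_3$, or that for all $\rho\in\Dc(t)$
\begin{equation}\label{eq:S1}
F_1\le F_1',\qquad F_2\le F_2',\qquad \min\{F_1+F_2,G_1,G_2\}\le G_3.
\end{equation}
Then $\Rc(t)\subseteq\Cc(t)$.
\end{theorem}

The second scheme will give points outside $\Rc$. It combines rate splitting \cite{HK} at Tx2 with Gel'fand--Pinsker binning \cite{GP} at Tx3.

\begin{theorem}\label{thm:ach2}
Consider a discrete memoryless three-user C-IFC, possibly with input cost constraints. Let $X_1$, $V$ and the pair $(B,U)$ be independent, with $I(B;U)>0$. Let $X_2$ be a function of $(V,B)$ and $X_3$ a function of $(X_1,V,B,U)$, and let the inputs meet the cost constraints. For positive $R_1,R_c,R_p,R_3$, the triple $(R_1,R_c+R_p,R_3)$ is in the capacity region if
\begin{align}
R_1+R_c+R_3&\le I(X_1,V,U;Y_1)-I(B;U),\label{eq:b1}\\
R_p&\le\min\{I(B;U,Y_2|X_1,V),\,I(B;Y_3|X_1,V)\},\label{eq:b2}\\
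R_3&\le I(U;Y_3|X_1,V,B),\label{eq:b3}\\
R_1+R_3&\le\min\{I(X_1,U;Y_1|V)-I(B;U),\,I(X_1,U;Y_3|V,B)\},\label{eq:b4}\\
R_p+R_3&\le I(B,U;Y_2|X_1,V),\label{eq:b5}
\end{align}
and, for $u=2,3$,
\begin{align}
R_1+R_p+R_3&\le I(X_1,B,U;Y_u|V),\label{eq:b6}\\
R_c+R_p+R_3&\le I(V,B,U;Y_u|X_1),\label{eq:b7}\\
R_1+R_c+R_p+R_3&\le I(X_1,V,B,U;Y_u).\label{eq:b8}
\end{align}
\end{theorem}

We apply Theorem~\ref{thm:ach2} to \eqref{eq:model} with variables whose components are Gaussian or finite-valued, using the usual quantization argument \cite[Sec.~3.4]{EK}.

\section{Strong Interference Conditions and Capacity Results}\label{sec:cap}

We first explain the conditions. Write $X_3=\rho_1X_1+\rho_2X_2+W$. The residual $W$ has power at most $s$, while the cognitive rate needs only power $t$.
\begin{itemize}
\item The surplus $s-t$ can be used to hide part of $M_k$ from Rx$j$. We show that the hidden rate is at most linear in the surplus.
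\item The surplus can instead be used for coherent relaying, which also gives a linear gain. The conditions say that this second use is at least as good.
\end{itemize}

Fix $j$ and $\rho$. The effective gains of $X_k$ at Rx$k$, Rx$j$ and Rx3 are, respectively,
\[
\alpha=a_k+c_k\rho_k,\qquad\beta=b_k+c_j\rho_k,\qquad\delta=d_k+c_3\rho_k.
\]
Put $\delta'=\delta/(1+c_3^2s)$ and $\alpha'=\alpha-c_kc_3s\delta'$. Define an available and a required signal-to-noise ratio:
\begin{equation}\label{eq:gamma}
\gamma_j(\rho)=\frac{\bar c_j^2\beta^2}{c_j^2(1+\bar c_j^2s)},\qquad
\gamma_j^*(\rho)=\begin{cases}\alpha^2/(1+c_k^2s),&c_k\le c_3,\\ c_3^2s\delta'^2+\max\{\alpha'^2,\delta'^2\},&c_k>c_3.\end{cases}
\end{equation}
When $\gamma_j>\gamma_j^*$, let
\begin{equation}\label{eq:kappa}
\kappa_j(\rho)=\inf_{\gamma_j^*<\gamma<\gamma_j}\Big[\max\Big\{K,\frac1{1-r}\Big\}+\frac r{1-r}\Big],\qquad r=\sqrt{\gamma/\gamma_j}.
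\end{equation}
Here $K=1$ if $c_k\le c_3$. Otherwise
\begin{equation}\label{eq:K}
K=\frac{(c_kw^2-c_3\alpha'\delta')^2}{c_3^2(w^2-\alpha'^2)(w^2-\delta'^2)},\qquad w=\sqrt{\gamma-c_3^2s\delta'^2}.
\end{equation}
In the first case, $\kappa_j=(1+r)/(1-r)$ with $r^2=\gamma_j^*/\gamma_j$. In the second case, $w>\max\{|\alpha'|,|\delta'|\}$, and $K\ge1$ because $(w^2-|\alpha'\delta'|)^2\ge(w^2-\alpha'^2)(w^2-\delta'^2)$. An admissible $\gamma$ stays admissible under small changes of $\rho$. Hence $\kappa_j$ is upper semicontinuous on the set $\{\gamma_j>\gamma_j^*\}$.

\begin{defi}
\textit{Set3} holds at $t$ if the hypothesis of Theorem~\ref{thm:ach1} holds at $t$, and there are a set $J\subseteq\{1,2\}$ and a vector $\nu\in\mathbb R^2$ with $\|\nu\|\le1$ such that, for all $\rho\in\Dc(t)$,
\begin{gather}
\min\big(\{F_1+F_2\}\cup\{G_j:j\in J\}\big)\le\min\{G_1,G_2\},\label{eq:S2}\\
a_j\nu_j\ge c_j|\nu_k|\sqrt{1-t}\qquad(j=1,2),\label{eq:S3}\\
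\gamma_j(\rho)>\gamma_j^*(\rho)\quad\text{and}\quad\kappa_j(\rho)\,\frac{\bar c^2\sqrt{1-t}}{1+\bar c^2t}\le\frac{c_j(a_j\nu_j+b_k\nu_k)}{1+(c_j+g_j)^2}\qquad(j\in J).\label{eq:S4}
\end{gather}
\end{defi}

The set $J$ lists the sum-rate bounds that need a converse. The vector $\nu$ says how the surplus is divided between the two primary users.

\begin{theorem}\label{thm:cap}
If \textit{Set3} holds at $t$, then $\Cc(t)=\Rc(t)$. In particular, if it holds at every $t\in[0,1]$, the capacity region of \eqref{eq:model} is $\Rc$.
\end{theorem}

\begin{remark}[Comparison with $Set_G$]\label{rem:compare}
For Gaussian inputs, $I(X_j;Y_k)=\theta(T_k)-\theta(S_k)$ and $I(X_j;Y_3)=\theta(T_3)-\theta(S_k')$. Thus $Set_G$ gives $\bar c_j=c_3$, $S_j\le S_j'$, and $\theta(S_1)+\theta(S_2)\le\theta(T_u)$ for $u=1,2,3$. It follows that $F_1+F_2\le G_u$, so \textit{Set3} holds at every $t$ with $J=\emptyset$ and $\nu=0$. Theorem~\ref{thm:cap} therefore contains \cite[Theorem~5]{MAA}. The examples in Section~\ref{sec:sharp} show that the inclusion is strict.
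\end{remark}

\begin{corollary}\label{cor:weak}
Let $\max\{c_1,c_2\}\le c_3$ and $\max\{b_1,b_2\}>0$, and let $d_1,d_2$ be arbitrary.

(a) If $b_k^2/(1+c_j^2)>a_k^2/(1+c_k^2)$ for $j=1,2$, there is $t_0<1$ such that $\Cc(t)=\Rc(t)$ on $[t_0,1]$.

(b) Fix $a_1,a_2,b_1,b_2$ with $|b_j|>a_j$ for $j=1,2$, and fix $c_1/c_2$. Then $\Cc=\Rc$ for all sufficiently small $c_1$, uniformly in $c_3\ge\max\{c_1,c_2\}$ and in $d_1,d_2$.
\end{corollary}

\begin{IEEEproof}
Take $J=\{1,2\}$. Choose $\nu$ with positive entries and $a_j\nu_j+b_k\nu_k>0$ for both $j$. A vector near $(1,0)$ works if $b_1>0$, and one near $(0,1)$ works if $b_2>0$. In (a), $\kappa_j$ is bounded near $\rho=0$, so \eqref{eq:S3} and \eqref{eq:S4} hold for $t$ near~1. In (b), $\kappa_j\to(|b_k|+a_k)/(|b_k|-a_k)$ uniformly in $\rho$ as $c_1\to0$. The second inequality of \eqref{eq:S4} then has left side $O(c_1^2)$ and right side of order $c_1$. Condition \eqref{eq:S3} also holds for small $c_1$.
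\end{IEEEproof}

The condition $|b_j|>a_j$ in (b) is the strict form of Sato's strong interference condition \cite{Sato}. The converse of Theorem~\ref{thm:cap} rests on the following outer bound, which does not assume \textit{Set3}.

\begin{theorem}\label{thm:outer}
If $(R_1,R_2)\in\Cc(t)$, there is $\rho\in\Dc(t)$ such that $R_1\le F_1$, $R_2\le F_2$ and, for each $j$ with $\gamma_j(\rho)>\gamma_j^*(\rho)$,
\begin{equation}\label{eq:outer}
R_1+R_2\le G_j+\kappa_j(\rho)\big[\theta(\bar c^2s)-\theta(\bar c^2t)\big].
\end{equation}
\end{theorem}

We need two lemmas. The first compares two channels whose noises are nearly Gaussian and may depend on the message. It is proved in Appendix~\ref{app:couple}.

\begin{lemma}\label{lem:couple}
Let $M,M'$ be finite-valued, and let $X\in\mathbb R^n$ be a function of $M$. Let $A_i=\sqrt{\Gamma_i}\,X+N_i$ for $i=1,2$, where $0\le\Gamma_2<\Gamma_1$. Suppose that, given $(M,M')$, the law of $N_i$ is a finite mixture of Gaussian laws with common covariance $v_iI$, where $0<v_i\le1$. Put $D_i=\E\,D(P_{N_i|M,M'}\|\Nc(0,I))$ and $r=\sqrt{\Gamma_2/\Gamma_1}$. Then
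\[
I(M;A_2|M')\le I(M;A_1|M')+\frac{D_2+rD_1}{1-r}.
\]
\end{lemma}

For the second lemma, fix a code of length $n$ and omit the superscript $n$. Fano's inequality gives $H(M_u|Y_u)\le n\epsilon_n$, where $\epsilon_n\to0$ along a reliable sequence of codes. Subtract from each input its mean vector. This preserves all mutual informations and the bounds $\E\|X_u\|^2\le n$. Define
\[
\rho_j=\tfrac1n\E\langle X_j,X_3\rangle,\qquad W=X_3-\rho_1X_1-\rho_2X_2.
\]
Since $\E\langle X_1,X_2\rangle=0$, expanding the squares gives
\begin{equation}\label{eq:powers}
\E\|W\|^2\le ns,\qquad\E\|a_jX_j+c_j(X_3-\rho_kX_k)\|^2\le nS_j,\qquad\E\|Y_j\|^2\le n(1+T_j).
\end{equation}

Let $Z$ be an independent standard Gaussian vector, and put $\iota(c)=h(cW+Z|M_1,M_2)-h(Z)$. Define $t_n\in[0,s]$ by $\iota(c_3)=n\theta(c_3^2t_n)$. Since $\iota(c_3)=I(M_3;Y_3|M_1,M_2)$,
\begin{equation}\label{eq:R3}
R_3\le\theta(c_3^2t_n)+\epsilon_n.
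\end{equation}
For $c\le c_3$, the vector $cW+Z$ is distributed as $(c/c_3)(c_3W+Z)$ plus independent Gaussian noise of variance $1-c^2/c_3^2$. The conditional entropy power inequality \cite[Ch.~2]{EK} gives $\iota(c)\ge n\theta(c^2t_n)$. As $\iota$ is nondecreasing,
\begin{equation}\label{eq:epi}
\iota(c_j)\ge n\theta(\bar c_j^2t_n).
\end{equation}
Put $\Delta=\theta(\bar c^2s)-\theta(\bar c^2t_n)$. For $c\le\bar c$, the same estimate and \eqref{eq:powers} give
\begin{equation}\label{eq:KL}
\E\,D\big(P_{cW+Z|M_1,M_2}\,\|\,\Nc(0,(1+c^2s)I)\big)\le n\theta(c^2s)-\iota(c)\le n\Delta,
\end{equation}
because $\theta(c^2s)-\theta(c^2t_n)$ is nondecreasing in $c$.

\begin{lemma}\label{lem:main}
If $\gamma_j(\rho)>\gamma_j^*(\rho)$, then
\[
H(M_k)\le I(M_k;Y_j|M_j)+n\kappa_j(\rho)(\Delta+\epsilon_n)+n\epsilon_n.
\]
\end{lemma}

\begin{IEEEproof}
Every information quantity in this proof is conditioned on $M_j$, which we omit. Write $M=M_k$ and $X=X_k$. After removing the known multiples of $X_j$,
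\[
Y_j=\beta X+c_jW+Z_j,\qquad Y_k=\alpha X+c_kW+Z_k,\qquad Y_3=\delta X+c_3W+Z_3.
\]
By scaling $Y_j$ and adding independent noise, we obtain $(\bar c_j/c_j)\beta X+\bar c_jW+Z$. Divide this by $\pm\sqrt{1+\bar c_j^2s}$ to get $A_1=\sqrt{\gamma_j}\,X+N_1$. The noise $N_1$ has the form required in Lemma~\ref{lem:couple}. By data processing and \eqref{eq:KL},
\begin{equation}\label{eq:A1}
I(M;A_1)\le I(M;Y_j),\qquad D_1\le n\Delta.
\end{equation}

\emph{Case $c_k\le c_3$.} Take $A_2=\pm Y_k/\sqrt{1+c_k^2s}$. Then $\Gamma_2=\gamma_j^*$, and $D_2\le n\Delta$ by \eqref{eq:KL}. Fano's inequality gives $H(M)\le I(M;A_2)+n\epsilon_n$. Lemma~\ref{lem:couple} and \eqref{eq:A1} complete this case.

\emph{Case $c_k>c_3$.} Now $\bar c=c_3$, and \eqref{eq:KL} does not apply to $Y_k$. We replace $Y_k$ by an observation built from $Y_3$. Fix $\gamma\in(\gamma_j^*,\gamma_j)$, let $w$ and $K$ be as in \eqref{eq:K}, and put $\eta=w^2-\delta'^2>0$. Introduce Costa's variable $U=W+c_3s\delta'X$, for which
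\[
Y_3=\delta'X+c_3U+Z_3,\qquad Y_k=\alpha'X+c_kU+Z_k.
\]
Let $\tilde Y=\sqrt\eta\,X+\tilde Z$, with $\tilde Z$ a new standard Gaussian vector. Rotate $(Y_3,\tilde Y)$ into
\begin{align*}
A&=(\delta'Y_3+\sqrt\eta\,\tilde Y)/w=wX+(c_3\delta'/w)U+Z_A,\\
A'&=(\sqrt\eta\,Y_3-\delta'\tilde Y)/w=\sqrt{\tau_0}\,U+Z',
\end{align*}
where $\tau_0=c_3^2\eta/w^2$. The vectors $Z_A$ and $Z'$ are independent and standard Gaussian.

Let $A'_\tau=\sqrt\tau\,U+Z'$ and
\[
f(\tau)=I(M;A'_\tau|A,M_3)=I(U;A'_\tau|A,M_3).
\]
By the I-MMSE relation \cite{GSV}, $f'(\tau)$ is half the minimum mean-square error of $U$ given $(A'_\tau,A,M_3)$, which is nonincreasing in $\tau$. Thus $f$ is concave with $f(0)=0$, and $f(K\tau_0)\le Kf(\tau_0)$.

By \eqref{eq:K}, the combination $(\alpha'/w)A+\sqrt{1-\alpha'^2/w^2}\,A'_{K\tau_0}$ equals $\alpha'X+c_kU$ plus standard Gaussian noise. Given the messages, it has the same law as $Y_k$. Therefore
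\begin{align}
H(M)-n\epsilon_n&\le I(M;Y_k|M_3)\nonumber\\
&\overset{(a)}{\le}I(M;A|M_3)+Kf(\tau_0)\nonumber\\
&=K\,I(M;A,A'|M_3)-(K-1)\,I(M;A|M_3)\nonumber\\
&\overset{(b)}{\le}K\,[I(M;A,A')+n\epsilon_n]-(K-1)\,I(M;A)\nonumber\\
&=I(M;A)+K\,I(M;A'|A)+Kn\epsilon_n.\label{eq:chain}
\end{align}
Step (a) uses data processing and concavity. Step (b) uses $K\ge1$, the independence of $M$ and $M_3$, and $H(M_3|A,A')\le H(M_3|Y_3)\le n\epsilon_n$.

Let $Q$ be the reference channel from $X$ to $(Y_3,\tilde Y)$ in which $c_3W+Z_3$ is replaced by independent $\Nc(0,(1+c_3^2s)I)$ noise. In its density, the only factor that involves both $x$ and the outputs is $\exp\langle x,\delta'y_3+\sqrt\eta\,\tilde y\rangle$. So $A$ is a sufficient statistic under $Q$, and $Q_{A'|A,X}=Q_{A'|A}$. Put $D_2=\E\,D(P_{A|M_1,M_2}\|Q_{A|X})$. The chain rule for relative entropy and \eqref{eq:KL} give
\begin{equation}\label{eq:suff}
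0\le I(M;A'|A)\le\E\,D(P_{A'|A,M_1,M_2}\|Q_{A'|A})\le n\Delta-D_2.
\end{equation}

Since $\delta\delta'+\eta=\gamma$, we have $wA/\sqrt\gamma=\sqrt\gamma\,X+N_2$, where
\[
N_2=\big[\delta'(c_3W+Z_3)+\sqrt\eta\,\tilde Z\big]/\sqrt\gamma.
\]
Under $Q$ this noise is standard Gaussian. Under the true conditional law it is a finite Gaussian mixture with component variance $w^2/\gamma\le1$. Lemma~\ref{lem:couple} thus applies with $\Gamma_2=\gamma$ and the above $D_2$. Combining it with \eqref{eq:A1}--\eqref{eq:suff} gives
\[
H(M)\le I(M;Y_j)+K(n\Delta-D_2)+\frac{D_2+rn\Delta}{1-r}+(K+1)n\epsilon_n.
\]
As $0\le D_2\le n\Delta$, the two middle terms sum to at most $n\Delta$ times the bracket in \eqref{eq:kappa}. That bracket also bounds $K$. Taking the infimum over $\gamma$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:outer}]
For each code, Fano's inequality, \eqref{eq:powers} and \eqref{eq:epi} give
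\[
n(R_j-\epsilon_n)\le h(Y_j|M_k)-h(Y_j|M_1,M_2)\le nF_j(\rho,t_n).
\]
If $\gamma_j>\gamma_j^*$, Lemma~\ref{lem:main} also gives
\begin{align*}
n\big[R_1+R_2-\kappa_j(\rho)(\Delta+\epsilon_n)-2\epsilon_n\big]&\le I(M_j;Y_j)+I(M_k;Y_j|M_j)\\
&=h(Y_j)-h(Y_j|M_1,M_2)\le nG_j(\rho,t_n).
\end{align*}
Take codes with vanishing error probability whose rates tend to $(R_1,R_2,\theta(c_3^2t))$. Pass to a subsequence along which $\rho$ and $t_n$ converge. By \eqref{eq:R3}, the limit of $t_n$ is at least $t$, so the limiting $\rho$ lies in $\Dc(t)$. The inequalities pass to the limit because $\kappa_j$ is upper semicontinuous. Finally, $F_j$, $G_j$ and $\Delta$ are nonincreasing in $t_n$, so its limit may be replaced by $t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cap}]

\underline{Achievability:} This is Theorem~\ref{thm:ach1}.

\underline{Converse:} Let $(R_1,R_2)\in\Cc(t)$, and take $\rho$ from Theorem~\ref{thm:outer}. If $t=1$, then $s=t$, the last term of \eqref{eq:outer} vanishes, and \eqref{eq:S2} gives the claim. Otherwise put
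\[
\sigma=\frac{s-t}{2\sqrt{1-t}},\qquad\rho'=\rho+\sigma\nu.
\]
Since $\sigma\le\sqrt{1-t}-\sqrt{1-s}$, we have $\rho'\in\Dc(t)$. By \eqref{eq:S3},
\[
S_j(\rho')-S_j(\rho)=\sigma c_j\big[2a_j\nu_j-c_j\nu_k(\rho_k+\rho_k')\big]\ge0,
\]
so $R_j\le F_j(\rho',t)$. For $j\in J$,
\begin{align*}
G_j(\rho',t)-G_j(\rho,t)&\overset{(a)}{\ge}\frac{\sigma c_j(a_j\nu_j+b_k\nu_k)}{1+(c_j+g_j)^2}\\
&\overset{(b)}{\ge}\kappa_j(\rho)\frac{\bar c^2(s-t)}{2(1+\bar c^2t)}
\overset{(c)}{\ge}\kappa_j(\rho)\big[\theta(\bar c^2s)-\theta(\bar c^2t)\big].
\end{align*}
Here (a) uses the concavity of $\theta$ and $T_j(\rho)\le T_j(\rho')\le(c_j+g_j)^2$, (b) is \eqref{eq:S4}, and (c) uses concavity again. By \eqref{eq:outer}, $R_1+R_2\le G_j(\rho',t)$ for $j\in J$. Condition \eqref{eq:S2} at $\rho'$ supplies any remaining sum-rate bound. Hence $(R_1,R_2)\in\Rc(t)$.
\end{IEEEproof}

\section{A Sharp Threshold and Numerical Examples}\label{sec:sharp}

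When $c_2>c_3$, the condition $\gamma_1>\gamma_1^*$ puts an \emph{upper} limit on $|d_2|$. \textit{Set1} has no such limit. We now show that one is needed.

\begin{theorem}\label{thm:sharp}
Suppose that $c_3<\min\{c_1,c_2\}$, that
\begin{equation}\label{eq:H1}
a_j^2+c_j^2<\min\{b_j^2+c_k^2,\ d_j^2+c_3^2\}\qquad(j=1,2),
\end{equation}
and that
\begin{equation}\label{eq:H2}
G_1<\min\{F_1+F_2,G_2,G_3\}\qquad\text{at }(\rho,t)=(0,1).
\end{equation}

(a) If $\gamma_1(0)>\gamma_1^*(0)$, there is $t_0<1$ such that $\Cc(t)=\Rc(t)$ on $[t_0,1]$.

(b) If $0<|b_2|c_3<|d_2|c_1$ and
\begin{equation}\label{eq:side}
a_2c_1\ne b_2c_2,\qquad c_1^2<c_3^2(1+g_1^2),
\end{equation}
then $\Cc(t)\not\subseteq\Rc(t)$ for values of $t$ arbitrarily close to~1.
\end{theorem}

\begin{IEEEproof}
For (a), take $J=\{1\}$ and a vector $\nu$ with positive entries and $a_1\nu_1+b_2\nu_2>0$. For $t$ near 1, conditions \eqref{eq:S1} and \eqref{eq:S2} follow from \eqref{eq:H1} and \eqref{eq:H2} by continuity. Conditions \eqref{eq:S3} and \eqref{eq:S4} hold because $\kappa_1$ is bounded near $\rho=0$. Part (b) is proved in Appendix~\ref{app:pulse}.
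\end{IEEEproof}

If $|\alpha'|\le|\delta'|$ for $j=1$ and $\rho=0$, the hypothesis of (a) is exactly $|b_2|c_3>|d_2|c_1$, so the two parts meet. This happens at low cognitive power, where (a) also extends to the whole region.

\begin{corollary}\label{cor:iff}
Fix $P_1,P_2$ and the gains $h_{uv}$, with $|h_{33}|<\min\{|h_{31}|,|h_{32}|\}$. Suppose that
\begin{equation}\label{eq:low}
a_j<\min\{|b_j|,|d_j|\}\ \ (j=1,2),\qquad g_1^2<\min\{g_2^2,\,d_1^2+d_2^2\},\qquad b_2^2<a_2^2(1+a_1^2).
\end{equation}
The following hold for all sufficiently small $P_3>0$.

(a) If $|h_{21}h_{33}|>|h_{23}h_{31}|$, then $\Cc=\Rc$.

(b) If $|h_{21}h_{33}|<|h_{23}h_{31}|$ and \eqref{eq:side} holds, then $\Cc\supsetneq\Rc$.
\end{corollary}

\begin{IEEEproof}
As $P_3\to0$, the ratios of the $c_u$ stay fixed, so \eqref{eq:side} does not depend on $P_3$. Uniformly in $(\rho,t)$,
\[
F_j\to\theta(a_j^2),\quad F_j'\to\theta(d_j^2),\quad G_j\to\theta(g_j^2),\quad G_3\to\theta(d_1^2+d_2^2).
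\]
For small $P_3$, \eqref{eq:low} therefore gives \eqref{eq:S1}, \eqref{eq:H1}, \eqref{eq:H2}, and \eqref{eq:S2} with $J=\{1\}$. Part (b) follows from Theorems~\ref{thm:ach1} and~\ref{thm:sharp}(b).

In (a), $\gamma_1\to b_2^2h_{33}^2/h_{31}^2$ and $\gamma_1^*\to d_2^2$ uniformly, and the first limit is larger. A fixed $\gamma$ between the limits shows that $\kappa_1$ stays bounded. Take $\nu$ as in Theorem~\ref{thm:sharp}(a). Then \eqref{eq:S3} holds for small $P_3$. So does \eqref{eq:S4}, whose second inequality has left side $O(P_3)$ and right side of order $\sqrt{P_3}$.
\end{IEEEproof}

For small $P_3$, every channel in Corollary~\ref{cor:iff} satisfies \eqref{eq:old1}--\eqref{eq:old3} for all full-power Gaussian inputs. None satisfies $Set_G$, because $G_1<F_1+F_2$. On this class, the converse left open in \cite{MAA} is thus true in case (a) and false in case (b).

\emph{Example 1 (weak cognitive interference).} Let $a_1=a_2=2$, $b_1=b_2=4$ and $c_1=c_2=0.06$. Let $c_3>0.06$ and $d_1,d_2$ be arbitrary. Take $J=\{1,2\}$ and $\nu=(1,1)/\sqrt2$. Then $\kappa_j\le3.06$, and the second inequality of \eqref{eq:S4} has left side below $0.0111$ and right side above $0.0118$. Hence $\Cc=\Rc$. Here $G_j<F_1+F_2$ for both $j$ and all $(\rho,t)$.

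\emph{Example 2 (strong cognitive interference).} Let
\[
a_1=a_2=3,\quad b_1=d_1=10,\quad b_2=9,\quad d_2=3.5,\quad c_1=c_2=0.03,\quad c_3=0.024.
\]
Take $J=\{1\}$ and $\nu=(1,3)/\sqrt{10}$. Then $S_j<S_j'$ and $T_1<\min\{T_2,T_3\}$ for all $\rho$, and the choice $\gamma=18$ gives $\kappa_1\le4.5$. The second inequality of \eqref{eq:S4} has left side below $0.0026$ and right side above $0.0031$. Hence $\Cc=\Rc$, while \eqref{eq:H2} holds and $Set_G$ fails. If $d_2$ alone is raised above $7.2$, then $\Rc$ is unchanged, but $\Cc$ is strictly larger by Theorem~\ref{thm:sharp}(b).

The inequalities checked in both examples are strict, and $(\rho,t)$ ranges over a compact set. The conclusions therefore hold on open sets of gains.

\begin{remark}[A restriction on the gains or on $t$ is needed]\label{rem:zf}
Let $a_1=3$, $a_2=2$, $b_1=10$, $b_2=4$ and $c_1=c_2=2\le c_3$. Corollary~\ref{cor:weak}(a) applies, yet $\Cc(0)\ne\Rc(0)$. Indeed, every point of $\Rc(0)$ has $R_1+R_2\le\theta(49)$. Take independent Gaussian $X_1,V,B$ with variances $1,1,\sigma$, and send
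\[
X_2=\sqrt{1-\sigma/4}\,V-B/2,\qquad X_3=\sqrt{1-\sigma}\,(0.6X_1+0.8V)+B,
\]
where $V$ and $B$ carry two parts of $M_2$. The signal $B$ cancels at Rx1. That receiver decodes $V$ and then $X_1$, at total rate $\theta(49-19.6\sigma+O(\sigma^2))$. At $\sigma=0$ this rate pair is interior to the MAC region of Rx2, whose gains are $(11.2,3.6)$. For small $\sigma$, Rx2 can therefore decode both signals and then decode $B$ at rate $\theta(\sigma)$. The sum rate is $\theta(49)+0.304\sigma+O(\sigma^2)$.

This channel has $|a_2+c_2x|\le|b_2+c_1x|$ for all $|x|\le1$. That test, which is the real form of the one in \cite[Theorem~4]{RTDG}, is thus not sufficient for the sum-rate bound.
\end{remark}

\section{Conclusion}\label{sec:con}

We found the capacity region of the Gaussian three-user C-IFC under conditions that strictly contain $Set_G$ and permit active sum-rate bounds. For the low-power channels of Corollary~\ref{cor:iff} that satisfy \eqref{eq:side}, the optimality of decoding all messages changes at $|h_{21}h_{33}|=|h_{23}h_{31}|$. The case of equality remains open, as does the capacity region when $\Rc$ is not optimal.

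\appendices

\section{Proofs of Theorem~\ref{thm:ach1} and Theorem~\ref{thm:ach2}}\label{app:ach}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach1}]

\textit{Codebook generation and encoding:} Fix $\rho\in\Dc(t)$. Generate independent i.i.d.\ Gaussian codewords $x_1(m_1)$, $x_2(m_2)$ and $w_0(m_1,m_2)$, with variances $1$, $1$ and $s-t$. Tx3 sends $\rho_1x_1+\rho_2x_2+w_0+w_3$, where $w_3$ has power $t$.

If $\max\{c_1,c_2\}\le c_3$, let $w_3$ be Costa's dirty paper signal \cite{Costa83} for the state $(x_1,x_2,w_0)$. It conveys any rate below $\theta(c_3^2t)$ to Rx3. It is jointly typical with the state according to the product Gaussian law. Otherwise, let $w_3(m_1,m_2,m_3)$ be an independent Gaussian codeword.

\textit{Decoding:} Each receiver that uses joint typicality requires uniqueness only of its own message. We apply the packing lemma \cite{EK}.

If $c_j\le c_3$, Rx$j$ decodes $(x_1,x_2,w_0)$ and treats $w_3$ as noise. It succeeds if $R_j<F_j$ and $R_1+R_2<G_j$. If $c_j>c_3$, it decodes all four codewords. It succeeds if $R_j+R_3<\theta(S_j)$ and $R_1+R_2+R_3<\theta(T_j)$. At $R_3=\theta(c_3^2t)$ these are the same two constraints.

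When dirty paper coding is not used, Rx3 decodes all four codewords. It succeeds if $R_3<\theta(c_3^2t)$, $R_j+R_3<\theta(S_j')$ for $j=1,2$, and $R_1+R_2+R_3<\theta(T_3)$. By \eqref{eq:S1}, the last three constraints are redundant. Taking the closure completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach2}]
By closure, we may assume that all inequalities are strict.

\textit{Codebook generation:} Fix $R'$ slightly above $I(B;U)$. Generate codewords $x_1(m_1)$, $v(m_c)$, $b(m_c,m_p)$ and $u(m_1,m_c,m_3,l)$, with $1\le l\le e^{nR'}$. All are independent and i.i.d.\ from their marginal laws.

\textit{Encoding:} Tx3 selects the first $l$ for which $(x_1,v,b,u)$ is typical. By the covering lemma \cite{EK}, one exists with probability tending to one. The inputs are computed symbol by symbol.

Condition on $l$ and the transmitted codewords. Each earlier codeword in the selected bin is then conditioned only on being atypical with $(x_1,v,b)$. This event has probability at least $1/2$ for large $n$, since $I(B;U)>0$. All other codewords keep their original laws. The selection therefore changes each packing estimate by a factor of at most two.

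\textit{Decoding:} Rx1 looks for a typical tuple $(x_1,v,u,y_1)$. The events with $m_1$ wrong are covered by \eqref{eq:b1} if $m_c$ is wrong, and by the first term of \eqref{eq:b4} otherwise.

Rx2 and Rx3 look for a typical tuple $(x_1,v,b,u,y)$. If the codeword $u$ is wrong, the packing exponent contains an extra term $I(B;U)$, which offsets $R'$. The error events are as follows.
\begin{itemize}
\item $m_c$ is wrong. This is covered by \eqref{eq:b7} if $m_1$ is correct, and by \eqref{eq:b8} otherwise.
\item $m_c$ is correct, and $m_1,m_p$ are wrong. This is covered by \eqref{eq:b6}.
\item $m_1,m_c$ are correct, and both $m_p$ and $(m_3,l)$ are wrong. This is covered by \eqref{eq:b5} at Rx2. At Rx3 it is covered by the sum of \eqref{eq:b3} and the second term of \eqref{eq:b2}.
\item Only $m_p$ is wrong. This matters only at Rx2 and is covered by the first term of \eqref{eq:b2}.
\item $m_c,m_p$ are correct and $m_3$ is wrong. This matters only at Rx3. It is covered by \eqref{eq:b3} if $m_1$ is correct, and by the second term of \eqref{eq:b4} otherwise.
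\end{itemize}
This list is exhaustive, so the error probability tends to zero.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:couple}}\label{app:couple}

Let $\phi$ be the standard Gaussian law and $P_\tau$ the heat semigroup. We use two facts from \cite[Proposition~1, Theorem~4 and Sec.~2.5]{Lehec}, which go back to F\"ollmer. Let $\mathsf B$ be a standard Brownian motion on a filtered probability space.
\begin{itemize}
\item[(i)] For every adapted drift $u$, the law $\mu$ of $\mathsf B_1+\int_0^1u_\tau\,d\tau$ satisfies $D(\mu\|\phi)\le\frac12\E\int_0^1\|u_\tau\|^2d\tau$.
\item[(ii)] Let $\mu$ have a smooth positive density $f$ with respect to $\phi$, with $f,\nabla f\in L^2(\phi)$. Suppose that $\nabla\log P_{1-\tau}f$ is Lipschitz uniformly in $\tau\in[0,1]$, so that the associated stochastic differential equation has pathwise uniqueness. Then some adapted drift produces $\mu$ with equality in (i).
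\end{itemize}

Fix the value of $(M,M')$, and let $\mu_i$ be the conditional law of $N_i$. Its density with respect to $\phi$ is a finite sum
\[
f(x)=\sum_l\pi_l\exp\big(-a\|x\|^2/2+\langle z_l,x\rangle\big),\qquad a=1/v_i-1\ge0,\quad\pi_l>0.
\]
The function $P_\tau f$ has the same form, with new positive weights and with $a$ and $z_l$ divided by $1+a\tau$. The Hessian of its logarithm has norm at most $a+\max_l\|z_l\|^2$. Thus (ii) applies.

Take independent Brownian motions $\mathsf B^1,\mathsf B^0$, and put $\mathsf B^2=r\mathsf B^1+\sqrt{1-r^2}\,\mathsf B^0$. Let $u^i$ be the drift given by (ii) for $\mu_i$ and $\mathsf B^i$. Couple the noises by setting $N_i=\mathsf B^i_1+\int_0^1u^i_\tau\,d\tau$. Then $(N_1,(N_2-rN_1)/\sqrt{1-r^2})$ is the endpoint of $(\mathsf B^1,\mathsf B^0)$ with a drift of squared norm
\[
\frac{\|u^1\|^2+\|u^2\|^2-2r\langle u^1,u^2\rangle}{1-r^2}\le\frac{\|u^1\|^2+\|u^2\|^2}{1-r}.
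\]
Apply (i) in dimension $2n$, use the chain rule, and average over $(M,M')$. This gives
\[
D_1+\E\,D\big(P_{N_2|N_1,M,M'}\,\|\,\Nc(rN_1,(1-r^2)I)\big)\le\frac{D_1+D_2}{1-r}.
\]
The coupling does not change $I(M;A_i|M')$, and $A_2-rA_1=N_2-rN_1$. Therefore
\begin{align*}
I(M;A_2|M')-I(M;A_1|M')&\le I(M;A_2|A_1,M')\\
&\le\E\,D\big(P_{A_2|A_1,M,M'}\,\|\,\Nc(rA_1,(1-r^2)I)\big)\le\frac{D_2+rD_1}{1-r}.
\end{align*}
This proves the lemma.

\section{Proof of Theorem~\ref{thm:sharp}(b)}\label{app:pulse}

Tx3 puts rare pulses into its signal. Tx2 sends still rarer pulses, which reach Rx1 with the same amplitude. Rx2 and Rx3 can tell the two kinds apart, while Rx1 needs to decode only their sum.

\textit{Choice of the operating point:} The maximum of $T_1$ over $\Dc(t)$ is $T^*(t)=g_1^2+c_1^2+2c_1g_1\sqrt{1-t}$. Every point of $\Rc$ with $R_3=\theta(c_3^2t)$ thus satisfies
\begin{equation}\label{eq:target}
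R_1+R_2+R_3\le\theta(T^*(t)).
\end{equation}
By the computation in \eqref{eq:powers}, so does every point of the compound MAC region, with arbitrary inputs and time sharing. We construct a point of $\Cc$ that violates \eqref{eq:target}.

Take $\rho=\sqrt{1-s}\,(a_1,b_2)/g_1$, so that $T_1=T^*(s)$. Use $\alpha,\beta,\delta$ with $j=1$, and put
\[
v=s+\frac1{c_3^2},\qquad\mu=\frac{\delta c_1}{\beta c_3},\qquad\chi=\frac{\alpha c_1}\beta-c_2=\frac{a_2c_1-b_2c_2}\beta.
\]
Fix any $s<1$ sufficiently close to 1. By continuity, $\beta\ne0$, $|\mu|>1$, $\chi\ne0$ and $(1+T_1)/c_1^2>v$. Moreover, at $(\rho,s)$,
\begin{equation}\label{eq:slack}
0<F_j<F_j',\qquad S_1<(b_1+c_2\rho_1)^2+c_2^2s,\qquad0<G_1<\min\{F_1+F_2,G_2,G_3\}.
\end{equation}
Choose $R_j^0\in(0,F_j)$ with $R_1^0+R_2^0=G_1$.

Fix $\mu_0\in(1,|\mu|)$. Put $\xi=1+2\omega$ and $\zeta=\xi+\omega^2/2$, where $\omega\in(0,1)$ is so small that
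\begin{equation}\label{eq:omega}
\zeta<\mu_0^2,\qquad\zeta-\xi<\min\{(\mu_0-1)^2,\ \chi^2v/4\}.
\end{equation}

\textit{Input distribution:} For a parameter $L\to\infty$, let
\[
\Lambda=\sqrt{2vL},\qquad q=e^{-\xi L},\qquad p=e^{-\zeta L}.
\]
Let $B$ and $B'$ be Bernoulli with means $p$ and $q$. Let $X_1\sim\Nc(0,1)$, and let $V,W_0$ be centered Gaussian. All five variables are independent. Set
\begin{gather*}
X_2=V+\frac{c_1}\beta\Lambda(B-p),\qquad W=W_0+\Lambda(B'-q),\\
X_3=\rho_1X_1+\rho_2X_2+W,\qquad U=(W_0,B+B').
\end{gather*}
For large $L$, the variances of $V$ and $W_0$ can be chosen so that $\E X_2^2=1$ and $\E W^2=s$. Then $\E X_3^2=1$, and
\[
Y_1=(a_1+c_1\rho_1)X_1+\beta V+c_1W_0+c_1\Lambda(B+B'-p-q)+Z_1.
\]
So $Y_1-Z_1$ is a function of $(X_1,V,U)$ and has variance $T_1$.

\textit{Cost of binning:} Let $h_b$ be the binary entropy function. By its concavity,
\begin{equation}\label{eq:cost}
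I(B;U)=H(B+B')-H(B')\le h_b(p+q)+h_b(pq)-h_b(q)\le\xi pL+o(p).
\end{equation}

\textit{Rate of the pulses:} Suppose that an observation $O$ determines an event $\mathcal E$ with $P(\mathcal E|B=1)\to1$ and $P(\mathcal E|B=0)\le p$. Then $P(\mathcal E)\le2p$, and data processing gives
\[
I(B;O)\ge p\,D(P_{O|B=1}\|P_O)\ge p\Big[P(\mathcal E|B=1)\log\frac1{2p}-\log2\Big]=(\zeta-o(1))pL.
\]
Also $I(B;O)\le h_b(p)=(\zeta+o(1))pL$.

From $(X_1,V,Y_3)$ one can compute $\mu\Lambda B+\Lambda B'+N$, where $N$ is centered Gaussian with variance at most $v$. Let $\mathcal E$ be the event that this quantity, multiplied by the sign of $\mu$, exceeds $\mu_0\Lambda$. Given $B=0$, its probability is at most $e^{-\mu_0^2L}+qe^{-(\mu_0-1)^2L}$.

From $(X_1,V,U,Y_2)$ one can compute $B+B'$ and $\Lambda B+Z_2/\chi$. Let $\mathcal E$ be the event that the first is at least 1 and the second exceeds $\Lambda/2$. Given $B=0$, its probability is at most $qe^{-\chi^2vL/4}$.

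By \eqref{eq:omega}, both bounds are $o(p)$. Given $B=1$, both events have probability tending to one. Since $B$ is independent of $(X_1,V)$,
\begin{equation}\label{eq:gain}
\min\{I(B;U,Y_2|X_1,V),\,I(B;Y_3|X_1,V)\}=(\zeta+o(1))pL.
\end{equation}

\textit{Entropy lost to the pulses:} Let $\varphi_x=\Nc(x,v')$, where $v'$ tends to a limit that is at least $v$, and let $q'\le2q$. Write $\ell=d\varphi_\Lambda/d\varphi_0$. There is a constant $C_\omega$ such that $(1+x)\log(1+x)-x\le C_\omega|x|^{1+\omega}$ for all $x\ge-1$. Taking $x=q'(\ell-1)$ and integrating against $\varphi_0$ gives
\begin{align}
D\big((1-q')\varphi_0+q'\varphi_\Lambda\,\|\,\varphi_0\big)&\le C_\omega(2q)^{1+\omega}\Big(1+e^{\omega(1+\omega)\Lambda^2/(2v')}\Big)\nonumber\\
&\le e^{-((1+\omega)^2-o(1))L}=o(p),\label{eq:mix}
\end{align}
because $(1+\omega)^2>\zeta$.

The entropy of a random variable falls short of the Gaussian entropy at the same variance by at most its divergence from any Gaussian law. Up to a shift, $W+Z_3/c_3$ is a mixture of the form in \eqref{eq:mix}, with $v'\to v$. The same holds for $Y_1/c_1$, with $v'\to(1+T_1)/c_1^2$, except for one further component of weight $pq$ centered at $2\Lambda$. By convexity, that component adds at most $2pq\Lambda^2/v'=o(p)$ to the divergence. Hence
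\begin{equation}\label{eq:loss}
I(U;Y_3|X_1,V,B)=\theta(c_3^2s)-o(p),\qquad I(X_1,V,U;Y_1)=\theta(T^*(s))-o(p).
\end{equation}

\textit{Choice of the rates:} Put $R_1=R_1^0$, and define $R_3$, $R_p$ and $R_c$ by equality in \eqref{eq:b1}--\eqref{eq:b3}. Then $R_3\to\theta(c_3^2s)$, $R_p\to0$ and $R_c\to R_2^0$.

Apart from $I(B;U)$, which tends to zero, each mutual information in \eqref{eq:b4}--\eqref{eq:b8} has the form $h(Y_u|\cdot)-h(Z_u)$. Conditioning further on $(B,B')$ gives a Gaussian lower bound. The right sides of \eqref{eq:b4}--\eqref{eq:b8} therefore have lower limits at least
\begin{gather*}
\theta(\min\{S_1,S_1'\}),\qquad\theta(c_2^2s),\qquad\theta(\min\{(b_1+c_2\rho_1)^2+c_2^2s,\,S_1'\}),\\
\theta(\min\{S_2,S_2'\}),\qquad\theta(\min\{T_2,T_3\}),
\end{gather*}
respectively. By \eqref{eq:slack} and $c_2>c_3$, all these constraints hold for large $L$. Theorem~\ref{thm:ach2} gives $(R_1,R_2,R_3)\in\Cc$ with $R_2=R_c+R_p$.

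By \eqref{eq:cost}, \eqref{eq:gain} and \eqref{eq:loss},
\[
R_1+R_2+R_3\ge\theta(T^*(s))+(\omega^2/2-o(1))\,pL.
\]
Also $R_3=\theta(c_3^2t)$ with $s-t=o(p)$. Since $T^*$ is differentiable at $s<1$, we have $\theta(T^*(t))=\theta(T^*(s))+o(p)$. Thus \eqref{eq:target} fails for large $L$. As $s$ can be taken arbitrarily close to 1, part (b) follows.

\begin{thebibliography}{99}
\bibitem{DMT} N. Devroye, P. Mitran and V. Tarokh, ``Achievable rates in cognitive radio channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~5, 2006.
\bibitem{WVA} W. Wu, S. Vishwanath and A. Arapostathis, ``Capacity of a class of cognitive radio channels: Interference channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~11, 2007.
\bibitem{JV} A. Jovi\v{c}i\'c and P. Viswanath, ``Cognitive radio: An information-theoretic perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~9, 2009.
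\bibitem{MYK} I. Mari\'c, R. D. Yates and G. Kramer, ``Capacity of interference channels with partial transmitter cooperation,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, 2007.
\bibitem{MAA} M. Mirmohseni, B. Akhbari and M. R. Aref, ``Three-user cognitive interference channel: Capacity region with strong interference,'' arXiv:1206.4226, 2012.
\bibitem{MTD} D. Maamari, D. Tuninetti and N. Devroye, ``Multi-user cognitive interference channels: A survey and new capacity results,'' arXiv:1510.06804, 2015.
\bibitem{KC} M. G. Kang and W. Choi, ``The capacity of a three-user interference channel with a cognitive transmitter in strong interference,'' in \emph{Proc. IEEE ISIT}, 2012.
\bibitem{Far} R. K. Farsani, ``Fundamental limits of communications in interference networks, Part III: Information flow in strong interference regime,'' arXiv:1207.3035, 2012.
\bibitem{Sato} H. Sato, ``The capacity of the Gaussian interference channel under strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~6, 1981.
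\bibitem{RTDG} S. Rini, D. Tuninetti, N. Devroye and A. Goldsmith, ``The capacity of the interference channel with a cognitive relay in very strong interference,'' arXiv:1102.3227, 2011.
\bibitem{Costa85} M. H. M. Costa, ``On the Gaussian interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~5, 1985.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' arXiv:1504.04419, 2015.
\bibitem{BPS} R. Bustin, H. V. Poor and S. Shamai, ``The effect of maximal rate codes on the interfering message rate,'' arXiv:1404.6690, 2014.
\bibitem{Borell} C. Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol.~180, 1982.
\bibitem{Lehec} J. Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~49, no.~3, 2013. Numbering as in arXiv:1006.3028.
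\bibitem{LHV} J. Liu, R. van Handel and S. Verd\'u, ``Second-order converses via reverse hypercontractivity,'' arXiv:1812.10129, 2018.
\bibitem{Costa83} M. H. M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, 1983.
\bibitem{BPT} G. Bresler, A. Parekh and D. N. C. Tse, ``The approximate capacity of the many-to-one and one-to-many Gaussian interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.
\bibitem{HK} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~1, 1981.
\bibitem{GP} S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, no.~1, 1980.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.
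\end{thebibliography}

\end{document}
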